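# The Exact Asymptotic Accuracy of Blind Idle-Time Probability Estimation Under Symmetric Sensing Errors

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We determine how accurately one can estimate the probability $G(x)$ that an idle period of a Primary User (PU) lasts at most $x$. No parametric traffic model is assumed, and $N$ samples with independent errors may be scheduled adaptively in a window of length $T$. The traffic is an alternating renewal process with mean cycle length $\mu$, whose periods have a known positive lower bound and finite fourth moments. The busy-time hazard rate has a finite supremum $h^*$. The idle-time density $g$ is bounded, and is continuous and positive at $x$. For equal false alarm and mis-detection probabilities $P_e\in(0,1/2)$, we prove that the local minimax mean squared error is asymptotic to**

$$\frac{\mu\,G(x)(1-G(x))}{T}+\frac{g(x)}{4\pi^2h^*(1-2P_e)^2}\,\frac{\ln^2N}{N}.$$

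**This holds as $N,T\to\infty$ with $T=o(N/\ln N)$, and also with $T=O(N)$ if the hazard rate is uniformly continuous. The lower bound covers all causal schedules and all estimators. It is attained, to within any fixed relative tolerance, by a scheme that knows neither period distribution. For unequal error probabilities we obtain explicit bounds within a factor of two of each other.**

## I. INTRODUCTION

A Secondary User (SU) in a Dynamic Spectrum Access network needs to know how likely an idle period is to be too short for its transmission. It must learn this from a limited number of unreliable samples of the channel. Two questions arise: what accuracy is possible, and when should the samples be taken?

Most analytical answers assume exponential busy and idle times. Maximum-likelihood estimators for this model appear in [2], and Cramér-Rao (CR) bounds in [3]. Best and worst sampling sequences under perfect sensing are found in [4]. Gabran, Pawełczak, Liu and Cabric [1] obtained closed-form CR bounds for blind estimation from uniform, error-free samples. With sensing errors, they analyzed the averaging estimator of the duty cycle exactly and treated maximum likelihood by simulation. For general distributions, [5] quantifies the loss of resolution caused by periodic sensing, and [6] analyzes the effect of sensing errors. The related statistical theory of interval censoring and deconvolution [7] takes the observation scheme as given. None of these works determines the best accuracy over all schedules when the traffic model is unknown and the sensor makes errors.

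This paper determines that accuracy for the idle-time distribution at a given point, with the exact constant when the errors are symmetric. We first bound the precision per sample with which any causal schedule can time a PU transition, and derive a CR-type lower bound from it. We then construct a blind scheme that meets the bound. We also show that, for smooth busy-time densities, uniform sampling is worse by a power of $N$.

Several ingredients are borrowed. The lower bound uses the van Trees inequality [8] and ladder variables of random walks [9]. Running sequential tests at isolated instants is an idea from dynamic sampling for change detection [10]. Telescoping over randomly chosen resolutions comes from multilevel Monte Carlo [11], [12], and identity (8) below is a form of Calderón's reproducing formula. The main new tool is Lemma 2.

## II. SYSTEM MODEL

The PU state is a stationary alternating renewal process. Busy times have density $f$, survival function $\bar F$ and hazard rate $h=f/\bar F$. Idle times have density $g$ and distribution function $G$. A *cycle* is a busy period followed by an idle period, and $\mu$ is its mean length. We fix $x$ and assume throughout that:

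1. All periods last at least a known time $d>0$ and have finite fourth moments.
2. $h^*=\operatorname{ess\,sup}h$ is finite.
3. $g$ is bounded, and is continuous and positive at $x$.

The SU takes at most $N$ instantaneous binary samples at times $0\le t_1\le t_2\le\dots\le T$. Each time may depend on earlier samples and on private randomness. Repeated samples at one instant are allowed. As in [1], errors are independent across samples, with known false alarm and mis-detection probabilities $P_f$ and $P_m$. We assume $P_f,P_m>0$ and $P_f+P_m<1$. A *scheme* is such a schedule together with an estimator $\hat G$.

Let $\mathcal G_\varepsilon$ be the set of densities $\tilde g$ with $|\tilde g-g|\le\varepsilon g$. The local minimax mean squared error (MSE) is

$$R_\varepsilon=\inf_{\text{schemes}}\ \sup_{\tilde g\in\mathcal G_\varepsilon}E_{\tilde g}\big[(\hat G-\tilde G(x))^2\big].\tag{1}$$

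The schemes in (1) may be biased and may know $f$ and $g$. All limits are taken as $N,T\to\infty$. We write $\ell=\ln N$, and $\|\cdot\|$ is the $L^2(\mathbb R)$ norm.

## III. CRAMÉR-RAO-TYPE BOUNDS UNDER ADAPTIVE SAMPLING AND SENSING ERRORS

### A. The Sensor Constants

Let $\Pr_1$ and $\Pr_0$ be the laws of the samples when the PU is permanently busy and permanently idle, respectively. The log-likelihood ratio $\xi$ of one sample, idle against busy, takes the two values

$$b=\ln\frac{1-P_f}{P_m}>0,\qquad -c=\ln\frac{P_f}{1-P_m}<0.$$

Let $\tau$ be the first $k$ with $\xi_1+\dots+\xi_k<0$, and let $-H$ be the sum at that time, so that $0<H\le c$. Put

$$D=-E_1\xi,\qquad\bar\tau=E_1\tau,\qquad\bar H=E_1H,\qquad r=E_1e^{-H}.$$

Wald's identities give $\bar H=D\bar\tau$ and $r=\Pr_0(\tau<\infty)$. Define

$$\beta_-=\frac1{\bar\tau}\,\frac{1-r}{1+r},\qquad\beta_+=\frac1{\bar\tau}\,\frac{1-e^{-\bar H}}{1+e^{-\bar H}}.\tag{2}$$

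*Lemma 1:* We have $r\le e^{-c/2}$ and $\beta_-\le\beta_+\le2\beta_-$. If $b/c$ is an integer, then $\beta_-=\beta_+$. If $P_f=P_m=P_e$, both equal $(1-2P_e)^2$.

*Proof:* See Appendix A. □

### B. The Precision with Which a Transition Can Be Timed

Consider a causal schedule that takes a bounded number of samples in $[s_0,s_1)$. The likelihood of a busy-to-idle transition at time $s$, relative to $\Pr_0$, is

$$W(s)=\exp\Big(-\sum_{i:\,t_i<s}\xi_i\Big).\tag{3}$$

If the transition time is uniform on a unit interval, then $E_0[\int W^2/\int W]$ is the expected squared norm of its posterior density. It plays the role of a reciprocal time resolution. The next lemma shows that, apart from a boundary effect, each sample taken in the busy state adds at most $\beta_+$ to it.

*Lemma 2:* Let $\nu$ be a nonzero finite measure with a density on $[s_0,s_1)$. Fix $s_*\in[s_0,s_1)$ and an integer $K\ge0$. Let $\sigma$ be the later of $s_*$ and the time of the $K$th sample. Here $\sigma=s_*$ if $K=0$, and $\sigma=s_1$ if fewer than $K$ samples are taken. Let $n$ be the expected number of samples under $\Pr_1$, let $\alpha=\Pr_1(\sigma<s_1)$, and put

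$$J=E_0\left[\frac{\int_\sigma^{s_1}W^2\,d\nu}{\int_{s_0}^{s_1}W\,d\nu}\right].$$

Then $J\le n+\alpha$. If $[s_0,s_*]$ carries a fraction at least $\kappa>0$ of the mass of $\nu$, then for every $\varepsilon>0$,

$$J\le(\beta_++\varepsilon)\,n+C_\varepsilon\big(1+\ln(1/\kappa)\big)\alpha,\tag{4}$$

where $C_\varepsilon$ depends only on $\varepsilon$, $P_f$ and $P_m$.

*Proof:* See Appendix B. □

### C. The Bound for Estimating $G(x)$

Define

$$V(\beta)=\frac{\mu\,G(x)(1-G(x))}{T}+\frac{g(x)\ln^2N}{4\pi^2h^*\beta N}.\tag{5}$$

*Theorem 1:* Suppose that either

- (i) $T=O(N)$ and $h$, extended by zero to negative times, is uniformly continuous; or
- (ii) $T=o(N/\ln N)$.

Then $\liminf R_\varepsilon/V(\beta_+)\ge1$ for every $\varepsilon\in(0,1)$.

*Proof:* See Appendix C. □

The first term of (5) is the error that continuous, error-free observation would leave. The second is the cost of sampling. It involves the hazard rate of the *busy* time because the SU cannot go back to find when an idle period began. It must pay for samples while it waits for that transition.

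### D. The Loss Under Uniform Sampling

*Proposition 1:* Suppose that $T=O(N)$ and that $f$ is absolutely continuous on $\mathbb R$ with $\int f'^2/f<\infty$. If the samples are equally spaced over the window, the worst-case MSE of any estimator over $\mathcal G_\varepsilon$ is at least of order $N^{-4/5}$, even without sensing errors.

*Proof:* See Appendix D. □

## IV. A BLIND SCHEME THAT ATTAINS THE BOUND

*Theorem 2:* For each $\varepsilon\in(0,1/10)$ there is a scheme, depending only on $N,T,x,d,P_f,P_m$ and $\varepsilon$, such that for all traffic satisfying assumptions 1–3,

$$\limsup\ \sup_{\tilde g\in\mathcal G_\varepsilon}\frac{E_{\tilde g}[(\hat G-\tilde G(x))^2]}{V(\beta_-)}\le1+C\varepsilon.$$

Here $C$ is an absolute constant, and no relation between $N$ and $T$ is required.

*Proof:* The scheme is described below and analyzed in Appendix E. □

Lemma 1 and the two theorems give the main result.

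*Corollary 1:* If $P_f=P_m=P_e$ and (i) or (ii) holds, then

$$1\le\liminf\frac{R_\varepsilon}{V((1-2P_e)^2)}\le\limsup\frac{R_\varepsilon}{V((1-2P_e)^2)}\le1+C\varepsilon.\tag{6}$$

### A. The Estimation Kernel

The scheme will detect the start of an idle period with a delay $aX$. Here $a$ is a resolution chosen by the SU, and $X$ has density $p(v)=(1-r)r^{\lfloor v\rfloor}$, $v\ge0$. Note that $\|p\|^2=(1-r)/(1+r)=\bar\tau\beta_-$.

Choose a compactly supported step function $\varphi$, with non-integer breakpoints, such that $\chi(s)=E\varphi(s-X)$ satisfies

$$\chi(0)=0,\qquad\mathrm{p.v.}\!\int\frac{\chi(s)}s\,ds=-1,\qquad\|\varphi\|^2\le\frac{1+\varepsilon}{\pi^2\|p\|^2}.\tag{7}$$

To see that $\varphi$ exists, let $\check p(t)=p(-t)$ and let $\mathcal H$ be the Hilbert transform. The two equalities read $\langle\varphi,\check p\rangle=0$ and $\langle\varphi,\pi\mathcal H\check p\rangle=-1$. Since $\mathcal H$ is a skew-adjoint isometry, they are solved by $-\mathcal H\check p/(\pi\|p\|^2)$, whose squared norm is $1/(\pi^2\|p\|^2)$. The permitted step functions form a dense subspace of $L^2$, so they are also dense among the solutions of these two linear equations.

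The function $\chi$ is piecewise linear, is linear near zero, and decays exponentially. Hence $\Phi(s)=1+\int_{-\infty}^s\chi(t)\,dt/t$ has a bounded Lipschitz derivative, and $\Phi(s)-\mathbf 1\{s\le0\}$ decays exponentially. Differentiating $\Phi(s/a)$ in $a$ gives, for $0<\eta<w$,

$$\Phi(s/\eta)=\Phi(s/w)+\int_\eta^w\chi(s/a)\,\frac{da}a.\tag{8}$$

### B. The Schedule and the Estimator

If $N/T<\ell^{3/2}$, shorten the window to $N/\ell^{3/2}$. If $N/T>\ell^{5/2}$, use only $\lfloor T\ln^{5/2}T\rfloor$ samples. Either change multiplies (5) by $1+o(1)$. We may therefore assume $\ell^{3/2}\le N/T\le\ell^{5/2}$. Set

$$\Delta=\ell^{1/4}T/N,\qquad\rho=\ell^{-1/8},\qquad\eta=N^{-1/2}.$$

Two operations are used, each at a single instant.

- A *test* takes $O(\ell)$ samples and finds the state with error probability at most $N^{-5}$.
- A *check for idle* samples until the running sum of the $\xi_i$ becomes negative (no alarm) or exceeds $5\ell$ (alarm). If the PU is busy, it costs at most $\tau$ samples and gives an alarm with probability at most $N^{-5}$. If the PU is idle, it gives an alarm with probability $1-r+O(N^{-5})$. Both estimates follow from the maximal inequality for likelihood ratios.

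A *check for busy* uses $-\xi_i$ and has a constant $r'<1$ in place of $r$.

*1) Monitor:* After an initial test, check for a change of state at Poisson times. The rate is $1/(\Delta(1-r))$ when checking for idle and $1/(\Delta(1-r'))$ when checking for busy. Transitions are thus reported with exponential delays of mean $\Delta$. While all delays are below $d$, the monitor and a test at time $t$ together identify the period in progress at $t$.

*2) Pilot:* Let $M$ be the time from the reported start of a busy period to its true end, and let $q_j=\Pr(M>j\rho)$. During the first $\lceil T^{2/3}\rceil$ cycles, use tests spaced by $\rho$ to find the empirical frequencies $\hat q_j$. Use the monitor to find the average cycle length $\hat\mu$. Choose $j$ to maximize $(\hat q_j-\hat q_{j+1})/(\rho(\hat q_j+\rho))$, and set

$$n=\Big\lfloor\frac{(1-\varepsilon)T}{\hat\mu}\Big\rfloor,\qquad w=\frac{n\,\bar\tau\,\rho\,(\hat q_j+\rho)\,\ell}{2(1-\varepsilon)N}.\tag{9}$$

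Then skip one cycle.

*3) Probe:* In each of the next $n$ cycles, the *slot* runs from $j\rho$ to $(j+1)\rho$ after the reported start of the busy period. Test at both ends of the slot. If the busy period is still in progress when the slot opens, draw $a$ uniformly from $(\eta,w)$. Check for idle on a uniformly shifted grid of spacing $a$, until the first alarm or the end of the slot.

Call the cycle a *hit* if its busy period ends inside the slot. In a hit with no alarm, continue the grid with coin tosses of success probability $1-r$ in place of checks. Let $\hat S$ be the grid point of the first alarm or success. In each hit, test at the times $\hat S+x+at$, where $t$ ranges over the breakpoints of $\varphi$.

*4) Estimate:* Let the idle period of a cycle be $[S,S+L)$, and let $L'$ be its length as reported by the monitor. Compute

$$A=\Phi\Big(\frac{L'-x}w\Big)-\frac{\Delta^2}{w^2}\,\Phi''\Big(\frac{L'-x}w\Big),\qquad B=\frac{w-\eta}a\,\varphi\Big(\frac{S+L-\hat S-x}a\Big).\tag{10}$$

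The value $B$ is needed only in hits, where the last tests of step 3 determine it. The estimate $\hat G$ is the average of $A$ over the $n$ cycles plus the average of $B$ over the hits, clipped to $[0,1]$. If the procedure cannot be completed within the budget and the window, set $\hat G=0$.

## V. NUMERICAL EXAMPLES

The following values are evaluations of the asymptotic expression (5), and are not finite-sample guarantees.

The error levels $P_e=0.05$ and $P_e=0.1$ simulated in [1] give $1/\beta\approx1.23$ and $1.56$. The same factor $(1-2P_e)^{-2}$ appears in the noise term of the averaging estimator in [1, Eq. (23)]. In (6) it is the best possible over all schedules and estimators.

Suppose next that idle times are $d$ plus an exponential variable of rate $\lambda$, and that $x$ is their median. The two terms of (5) are equal when the number of samples per cycle is $\lambda\ln^2N/(2\pi^2h^*\beta)$. For $\lambda=h^*$, $P_e=0.05$ and $N=10^6$, this is about 12.

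## VI. CONCLUSIONS

Under assumptions 1–3 and either condition of Theorem 1, we found the exact asymptotic MSE for blind estimation of an idle-time probability with symmetric sensing errors. It is the sum of a window term and a sampling term, and sensing errors affect only the latter. When $b/c$ is not an integer, the sensor constant is determined only between $\beta_-$ and $\beta_+$. We have not determined the constant for traffic with arbitrarily short periods, where missed periods are a further source of error.

## APPENDIX A

*Proof of Lemma 1:* Under $\Pr_0$, let $U_+$ be the expected occupation measure of the walk before $\tau$, including time zero. By the duality lemma [9, Sec. XII.2], $U_+$ is the renewal measure of the weak ascending ladder heights. Restarting that renewal process at its first point in $(c-v,c)$ gives $U_+((c-v,c))\le U_+([0,v))$ for $0<v\le c$.

The last step of the walk is $-c$. Multiplying by its probability gives

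$$\Pr\nolimits_0(\tau<\infty,\ H<v)\le\Pr\nolimits_0(\tau<\infty,\ H>c-v).$$

Hence $E_0[H\mid\tau<\infty]\ge c/2$. By a change of measure and Jensen's inequality, $1=E_0[e^H;\tau<\infty]\ge re^{c/2}$.

Jensen's inequality also gives $r\ge e^{-\bar H}$, so $\beta_-\le\beta_+$. Moreover, $\beta_+/\beta_-\le\tanh(c/2)/\tanh(c/4)\le2$. If $b/c$ is an integer, then $H=c$ and $r=e^{-\bar H}$. In the symmetric case $\bar\tau=1/(1-2P_e)$ and $\tanh(c/2)=1-2P_e$. □

## APPENDIX B

*Proof of Lemma 2:*

*1) A one-dimensional state.* A run of the schedule alternates between samples and waiting phases. Let $W$ be the current likelihood and $Z_t=\int_{s_0}^tW\,d\nu$. Start the following process once time $s_*$ is reached and $K$ samples have been taken, with $W_\sigma$ the likelihood at that stage:

$$Y_t=\frac{Z_\sigma W_\sigma+\int_\sigma^tW^2\,d\nu}{Z_tW_t}.$$

It starts at 1. A sample multiplies $Y$ by $e^\xi$, which has mean one under $\Pr_1$. During a waiting phase,

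$$dY=(1-Y)\,d\ln Z.$$

Let $E'$ denote expectation under $\Pr_1$ restricted to $\{\sigma<s_1\}$. Since $d\Pr_0=d\Pr_1/W_{s_1}$,

$$J\le E'Y_{s_1}=\alpha+E'\!\int_\sigma^{s_1}(1-Y)\,d\ln Z.\tag{B.1}$$

Each waiting phase raises $Y$ by at most 1, and $Y$ stays at 1 until a further sample is taken. Thus $J\le n+\alpha$. If $Z_\sigma$ can vanish, add a positive constant to $Z$ in this argument and let it tend to zero.

*2) A potential function.* Let $y_0=1/(1+e^{\bar H})$ and $\Lambda=y_0(1-y_0)$. Define $m(y)=1-\Lambda/(y(1-y))$ on $[y_0,1-y_0]$, and $m=0$ elsewhere. Then

$$0\le m\le\tanh^2(\bar H/2),\qquad\int m=\tanh(\bar H/2)-2\Lambda\bar H.$$

Let $U(v)=\sum_{k\ge0}\Pr_1(H_1+\dots+H_k\le v)$, where the $H_i$ are independent copies of $H$. Set

$$\Psi(y)=\Lambda\ln y+\int m(s)\,U\big(\ln(y/s)\big)\,ds.$$

For $v\ge0$, $\bar\tau U(v)$ is the expected time for the walk started at $v$ to become negative. Conditioning on its first step gives $U(v)-E_1U(v+\xi)=1/\bar\tau$. For $v<0$ this difference is nonpositive. Using $\bar H=D\bar\tau$, we obtain

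$$\Psi(y)-E_1\Psi(ye^\xi)\le\Lambda D+\frac1{\bar\tau}\int m=\beta_+-\Lambda D.\tag{B.2}$$

In particular, the right side is positive.

The function $\Psi$ is continuously differentiable, with

$$\Psi'(y)=\frac\Lambda y+\int_{[0,\infty)}m(ye^{-v})\,e^{-v}\,U(dv).$$

For $y<1$, the unit atom of $U$ at zero gives $\Psi'(y)\ge\Lambda/y+m(y)\ge1-\Lambda/(1-y)$.

For $y>1$ that atom contributes nothing, and $\int_{(0,\infty)}e^{-v}U(dv)=r/(1-r)$. By Lemma 1, $(1-r)/r\ge c/2\ge\tanh^2(\bar H/2)$. Hence $\Psi'(y)\le\Lambda/y+1\le1+\Lambda/(y-1)$.

In both cases,

$$1-y\le(1-y)\Psi'(y)+\Lambda.\tag{B.3}$$

*3) Conclusion.* Apply (B.3) during waiting phases and (B.2) at samples. Then (B.1) gives

$$E'Y_{s_1}\le\alpha+E'[\Psi(Y_{s_1})-\Psi(1)]+(\beta_+-\Lambda D)n+\Lambda E'\ln\frac{Z_{s_1}}{Z_\sigma}.\tag{B.4}$$

Since $\Psi$ is increasing and grows logarithmically, $\Psi(y)-\Psi(1)\le\varepsilon y+C_\varepsilon$.

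Also $Z_{s_1}/Z_\sigma\le\kappa^{-1}\max W/\min W$. After $k$ samples, $\ln W$ equals $Dk$ plus a $\Pr_1$-martingale with bounded increments. Doob's inequality and the Cauchy-Schwarz inequality therefore give

$$E'\ln\frac{Z_{s_1}}{Z_\sigma}\le\alpha\ln\frac1\kappa+Dn+C\sqrt{\alpha n}.$$

The two terms $\Lambda Dn$ in (B.4) cancel. Use $C\sqrt{\alpha n}\le\varepsilon n+C_\varepsilon\alpha$, move $\varepsilon E'Y_{s_1}$ to the left, and rescale $\varepsilon$. This proves (4). □

## APPENDIX C

*Proof of Theorem 1:* As $R_\varepsilon$ increases with $\varepsilon$, it suffices to prove the lower bound $1-O(\varepsilon)$ for small $\varepsilon$. In this appendix, $\rho>0$ is a constant so small that:

- $g\ge(1-\varepsilon)g(x)$ on $[x-2\rho,x+2\rho]$, and $e^{2\rho h^*}\le1+\varepsilon$;
- $G(x-2\rho)\ge(1-\varepsilon)G(x)$ and $1-G(x+2\rho)\ge(1-\varepsilon)(1-G(x))$;
- in case (i), $h$ varies by at most $\beta_+h^*/4$ on intervals of length $2\rho$.

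*1) Two perturbations.* Let

$$\psi_1(s)=g(s)\left[\frac{\mathbf 1\{s<x-2\rho\}}{G(x-2\rho)}-\frac{\mathbf 1\{s>x+2\rho\}}{1-G(x+2\rho)}\right].$$

Put $\delta=\ell/\sqrt N$. Let $a$ and $a'$ be log-uniform on $[\delta,\delta\ell]$ and $[\ell^{-2},\ell^{-1}]$, and let

$$\psi(s)=-\Pr(a<|s|<a')/s.$$

This function is odd and supported in $[-1/\ell,1/\ell]$. It satisfies $|\psi|\le1/\delta$, $\|\psi\|^2\le2/\delta$ and $\int_{-\infty}^0\psi=(1+o(1))\ell/2$.

Its Fourier transform obeys $|\hat\psi(\omega)|=2|E\operatorname{Si}(a'\omega)-E\operatorname{Si}(a\omega)|$. The function $\operatorname{Si}(t)-\frac\pi2\mathbf 1\{t>1\}$ is integrable against $dt/t$ on $(0,\infty)$. For $\omega>0$, each expectation is therefore within $O(1/\ln\ell)$ of $[0,\pi/2]$. Consequently,

$$\sup_\omega|\hat\psi(\omega)|\le\pi+o(1),\qquad|\hat\psi(\omega)|\le2|\omega|/\ell.\tag{C.1}$$

Let $g_\theta=g+\theta_1\psi_1+\theta_2\psi(\cdot-x)$. For a small constant $c_0$, this lies in $\mathcal G_\varepsilon$ whenever $|\theta_1|\le c_0$ and $|\theta_2|\le c_0\delta$. The value $G_\theta(x)$ is affine in $\theta$, with gradient $(1,(1+o(1))\ell/2)$.

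*2) The information in one cycle.* Reveal to the estimator the whole cycle containing time zero, and the end of every cycle that starts in $(0,T]$. The first cycle has the length-biased law, so its Fisher information in direction $(v_1,v_2)$ is $O(v_1^2+v_2^2/\delta)$.

For a later cycle, condition on the past and on the private randomness, and measure time from the start of the cycle. Define $W$ by (3). The cycle length $y$ and the samples before $y$ have density $(g_\theta*(fW))(y)$ relative to $dy$ and $\Pr_0$. The conditional Fisher information is thus

$$E_0\int\frac{\big((v_1\psi_1+v_2\psi(\cdot-x))*(fW)\big)^2}{g_\theta*(fW)}\,dy.$$

Split $g_\theta$ into its parts outside and inside $[x-2\rho,x+2\rho]$, and use $(k_1+k_2)^2/(l_1+l_2)\le k_1^2/l_1+k_2^2/l_2$. By Cauchy-Schwarz and $E_0W(s)=1$, the outside part contributes at most

$$v_1^2\int\frac{\psi_1^2}{g_\theta}\le\frac{(1+O(\varepsilon))\,v_1^2}{G(x)(1-G(x))}.$$

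The inside part contributes at most $(1+O(\varepsilon))v_2^2\,\mathcal J/g(x)$, where

$$\mathcal J=E_0\int\frac{(\psi*(fW))(y)^2}{\int_{y-2\rho}^{y+2\rho}fW}\,dy.$$

*3) Localization.* Partition the line into intervals of length $\rho$, with a uniformly distributed offset. For a cell $[y_1,y_1+\rho)$, put

$$s_0=y_1-2\varepsilon\rho,\qquad s_1=y_1+\rho+\varepsilon\rho,\qquad I=[s_0+\varepsilon\rho,s_1).$$

For large $N$, this cell contributes to $\mathcal J$ at most

$$E_0\big[\|\psi*(fW\mathbf 1_I)\|^2/Z\big],\qquad Z=\int_{s_0}^{s_1}fW.\tag{C.2}$$

The ratio is homogeneous of degree one in $W$. We may therefore normalize $W(s_0)=1$ and give the samples before $s_0$ the law $\Pr_1$. Let $n_I$ be the expected number of samples in $[s_0,s_1)$ under $\Pr_1$.

We apply Lemma 2 with $d\nu=f\,ds$, conditionally on the samples before $s_0$. Write $fW\mathbf 1_I=u_1+u_2$ for the parts before and after $\sigma$. Then

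$$\|\psi*(u_1+u_2)\|^2\le(1+\varepsilon^{-1})\|\psi*u_1\|^2+(1+\varepsilon)\|\psi*u_2\|^2.$$

By (C.1), $E_0[\|\psi*u_2\|^2/Z]\le(\pi^2+o(1))\,J\operatorname*{ess\,sup}_{[s_0,s_1)}f$. Also $f\le h^*\bar F(s_0)$ on this interval.

*Case (ii).* Take $K=0$, and choose $s_*$ so that $[s_0,s_*]$ carries a fraction $\kappa=\delta^2$ of $\nu$. Young's inequality gives $\|\psi*u_1\|^2/Z\le\|\psi\|^2\int u_1$, which has expectation at most $2\delta\bar F(s_0)$. Lemma 2 gives $J\le(\beta_++\varepsilon)n_I+O(\ell)$.

*Case (i).* Take $s_*=s_0+\varepsilon\rho$ and a constant $K\ge1$, so that $\alpha\le n_I/K$. If $h\le\beta_+h^*/2$ throughout $[s_0,s_1)$, use $J\le2n_I$ and $f\le\beta_+h^*\bar F(s_0)/2$. Otherwise $h\ge\beta_+h^*/4$ throughout. Then $\kappa$ is bounded below independently of the cell and of $N$, and (4) gives $J\le(\beta_++2\varepsilon)n_I$ for a large enough $K$.

It remains to bound the $u_1$ term in case (i). If $u_1\ne0$, then on $[s_0,\sigma)$ the function $W$ has at most $K$ steps and lies between two positive constants. The functions $f/\bar F(s_0)$ on $[s_0,s_1)$ are uniformly bounded and equicontinuous. After translation, the possible functions $u_1/\bar F(s_0)$ thus form a relatively compact set in $L^2$. By (C.1), $\|\psi*u_1\|=o(\bar F(s_0))$ uniformly.

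Fix $\vartheta>0$. If $f\le\vartheta\bar F(s_0)$ on $[s_*,\sigma)$, then $\|\psi*u_1\|^2/Z\le C_K\vartheta\bar F(s_0)$. Otherwise, equicontinuity gives an interval of fixed length in $[s_0,\sigma)$ on which $f\ge\vartheta\bar F(s_0)/2$. Then $Z/\bar F(s_0)$ is bounded below. Letting $N\to\infty$ and then $\vartheta\to0$ shows that $\|\psi*u_1\|^2/Z=o(\bar F(s_0))$ uniformly.

In both cases, (C.2) is at most

$$\bar F(s_0)\big[(1+O(\varepsilon))\pi^2h^*\beta_+n_I+e_N\big],$$

where $e_N=o(1)$ in case (i) and $e_N=O(\ell)$ in case (ii).

Sum over the cells with $s_1>0$ and average over the offset. The sum of the $\bar F(s_0)$ is bounded. Each time belongs on average to $1+3\varepsilon$ intervals $[s_0,s_1)$, and $\bar F(s_0)\le(1+\varepsilon)\bar F(t)$ on such an interval. Therefore

$$\mathcal J\le(1+O(\varepsilon))\,\pi^2h^*\beta_+\,E_1\sum_i\bar F(t_i)+O(e_N).$$

Here $E_1\sum_i\bar F(t_i)$ is exactly the expected number of samples taken in the busy part of the cycle.

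*4) The van Trees inequality.* Conditional Fisher informations add over cycles. The expected number of cycles is $(1+O(\varepsilon))T/\mu$, and there are at most $N$ samples in all. Moreover, $Te_N+1/\delta=o(N)$. Uniformly over schemes and $\theta$, the information matrix is therefore at most

$$(1+O(\varepsilon))\operatorname{diag}\left(\frac T{\mu G(x)(1-G(x))},\ \frac{\pi^2h^*\beta_+N}{g(x)}\right).$$

Give $\theta$ a smooth product prior that vanishes at the boundary of its rectangle. Its information matrix is $\operatorname{diag}(O(1),O(\delta^{-2}))$, and $\delta^{-2}=o(N)$. For an affine target with gradient $k$, the van Trees inequality [8] bounds the Bayes MSE below by $k^{\mathsf T}(EI_{\rm data}+I_{\rm prior})^{-1}k$. This is at least $(1-O(\varepsilon))V(\beta_+)$. □

## APPENDIX D

*Proof of Proposition 1:* Take $\rho$ as in Appendix C. Refine the grid, if necessary, so that its spacing $\Delta$ is at most $\rho$ and is still of order $T/N$. Reveal the first cycle, all cycle ends, and the grid cell $I$ in which each idle period starts.

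Let $\zeta(s)=(k-|s-x|)_+$ with $k=(\Delta^2/T)^{1/3}$, and let $g_\theta=g+\theta\zeta'$ with $|\theta|$ below a small constant. The function $f\mathbf 1_I$ has total variation at most $2\Delta^{-1}\int_If+3\int_I|f'|$. By Young's inequality and Cauchy-Schwarz, the information per cycle is at most

$$C\sum_I\frac{\|\zeta'*(f\mathbf 1_I)\|^2}{\int_If}\le C\|\zeta\|^2\Big(\Delta^{-2}+\int\frac{f'^2}f\Big)=O(k^3/\Delta^2).$$

The total information is thus $O(1)$, while $G_\theta(x)=G(x)+\theta k$. The van Trees inequality gives an MSE at least of order $k^2\asymp(T/N^2)^{2/3}$. The perturbation $\psi_1$ gives order $1/T$, even if every period is observed. The larger of $(T/N^2)^{2/3}$ and $1/T$ is at least $N^{-4/5}$. □

## APPENDIX E

*Proof of Theorem 2:* All estimates are uniform over $\mathcal G_\varepsilon$. The loss is at most one, so events of probability $o(1/T)$ can be ignored.

*1) An ideal model.* Suppose that tests are correct, that there are no false alarms, and that checks succeed with probability exactly $1-r$ or $1-r'$. Suppose also that the monitor delays are independent exponential variables. There are at most $N$ operations and $O(T)$ transitions in the window, and a delay exceeds $d$ with probability at most $\exp(-d\ell^{5/4})$. The real run can therefore be coupled to this ideal run, except with probability $O(N^{-2})$. We work in the ideal model.

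*2) The pilot.* Let $\tilde\mu$ be the true mean cycle length. By the fourth moment bound and the Dvoretzky-Kiefer-Wolfowitz inequality, except with probability $O(T^{-4/3})$,

$$|\hat\mu-\tilde\mu|\le\varepsilon\tilde\mu/2,\qquad\sup_j|\hat q_j-q_j|\le T^{-1/4}.$$

With the same exceptional probability, the pilot ends by time $\varepsilon T/4$. Condition on such a pilot.

Let $t$ be a Lebesgue point of $f$ and let $i=\lfloor t/\rho\rfloor$. Since $f$ is bounded and $\Delta=o(\rho)$, we have $(q_i-q_{i+1})/(\rho(q_i+\rho))\to h(t)$. The hit probability $q=q_j-q_{j+1}$ of the selected slot thus satisfies

$$q\ge(h^*-o(1))\,\rho\,(\hat q_j+\rho).\tag{E.1}$$

From (9), $w\to0$, $\Delta/w\to0$ and $\eta/w\to0$. By the fourth moment bound, the $n$ cycles finish within the window except with probability $O(T^{-2})$. By the Chernoff bound, there are at least $(1-\varepsilon)nq$ hits except with probability $o(1/T)$.

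*3) The budget.* The numbers of grid checks made while the PU is busy are independent across cycles. Each is at most $1+\sqrt N$ and has mean at most

$$q_j\,\rho\,E[1/a]\le\frac{q_j\,\rho\,\ell}{2(w-\eta)}.$$

Each check costs at most an independent copy of $\tau$, which has exponential tails. By (9) and Chernoff bounds, these checks use at most $(1-\varepsilon/2)N$ samples, except with probability $O(N^{-2})$.

There are $O(T/\Delta)$ monitor checks made before a change, each costing $O(1)$ samples. There are $O(T/\rho)$ remaining tests and checks, each costing $O(\ell)$ samples. The counts and costs have exponential tails at these scales. Their total is $o(N)$, except with probability $O(N^{-2})$.

*4) The bias.* The error $L'-L$ is the difference of two independent exponential variables of mean $\Delta$. Its density is the Green function of $1-\Delta^2\,d^2/ds^2$. Hence $E[A\mid L]=\Phi((L-x)/w)$.

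Let $\mathcal F$ be generated by all busy lengths and monitor delays. It determines which cycles are hits. In a hit, the first grid point after $S$ is uniform on $(S,S+a)$, and the number of failed checks is geometric. Thus $\hat S=S+aX$. Given $\mathcal F$, the triples $(L,a,X)$ of the hits are independent and identically distributed, with independent components, and $X$ has density $p$. Therefore

$$E[B\mid\mathcal F,L]=\int_\eta^w\chi\Big(\frac{L-x}a\Big)\frac{da}a.$$

By (8), $EA+EB=E\Phi((L-x)/\eta)=\tilde G(x)+O(\eta)$. The squared bias is $O(1/N)=o(V(\beta_-))$.

*5) The variance.* The variables $A$ are independent and bounded, and $A-\mathbf 1\{L\le x\}\to0$ in probability. Their average has variance at most

$$(1+O(\varepsilon)+o(1))\,\mu G(x)(1-G(x))/T.$$

As $g$ is bounded and continuous at $x$, uniformly for $a\le w$,

$$E\varphi^2\Big(\frac{L-x}a-X\Big)=a\!\int\!\varphi^2(t)\,E\tilde g\big(x+a(t+X)\big)\,dt\le(1+\varepsilon+o(1))\,a\,g(x)\|\varphi\|^2.$$

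Integrating over $a$ and using $\ln(w/\eta)\le\ell/2$ gives

$$EB^2\le(1+\varepsilon+o(1))\,w\,g(x)\|\varphi\|^2\,\ell/2.$$

The same calculation with $|\varphi|$ gives $E|B|=O(w)$. By (7), (9) and (E.1), the average of $B$ has conditional variance at most

$$\frac{EB^2}{(1-\varepsilon)nq}\le(1+O(\varepsilon)+o(1))\,\frac{\bar\tau\,g(x)\,\ell^2}{4\pi^2\|p\|^2h^*N}.$$

Since $\|p\|^2=\bar\tau\beta_-$, the last fraction is the second term of $V(\beta_-)$.

Finally, given $\mathcal F$, the average of $B$ has a constant mean and different cycles are independent. The cross term between the two averages is therefore $O(E|B|/n)=o(1/T)$. Adding these contributions proves the theorem. □

## REFERENCES

[1] W. Gabran, P. Pawełczak, C.-H. Liu, and D. Cabric, "Blind estimation of primary user traffic parameters under sensing errors," arXiv preprint, Feb. 2013.

[2] H. Kim and K. G. Shin, "Efficient discovery of spectrum opportunities with MAC-layer sensing in cognitive radio networks," *IEEE Trans. Mobile Comput.*, vol. 7, no. 5, 2008.

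[3] W. Gabran, C.-H. Liu, P. Pawełczak, and D. Cabric, "Primary user traffic estimation for dynamic spectrum access," arXiv:1203.2393, 2012.

[4] Q. Liang and M. Liu, "Channel estimation for opportunistic spectrum access: Uniform and random sensing," arXiv:1005.2544, 2010.

[5] M. López-Benítez, A. Al-Tahmeesschi, D. K. Patel, J. Lehtomäki, and K. Umebayashi, "Estimation of primary channel activity statistics in cognitive radio based on periodic spectrum sensing observations," *IEEE Trans. Wireless Commun.*, vol. 18, no. 2, pp. 983–996, 2019.

[6] O. H. Toma, M. López-Benítez, D. K. Patel, and K. Umebayashi, "Estimation of primary channel activity statistics in cognitive radio based on imperfect spectrum sensing," *IEEE Trans. Commun.*, vol. 68, no. 4, pp. 2016–2031, 2020.

[7] P. Groeneboom and J. A. Wellner, *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, 1992.

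[8] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[9] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[10] D. Assaf, "A dynamic sampling approach for detecting a change in distribution," *Ann. Statist.*, vol. 16, no. 1, 1988.

[11] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, no. 3, 2008.

[12] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, no. 5, 2015.
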